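# Collapse of Behavioral Entropy-Guided Datasets under $k$-Nearest Neighbor Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral entropy (BE) is used to generate datasets for offline reinforcement learning (RL) through a reward that depends on the distance to the $k$th nearest of $n$ sampled states. We ask which state distributions this reward can hold in place. We prove that, if the agent can reweight the states it visits, every evolutionarily stable distribution has finite support when the Prelec parameter satisfies $\alpha>1$. When $\alpha\le1$ and $k\ge2$, its support has Hausdorff dimension at most $(1-\alpha)/(k-1)$. Both statements hold in every dimension and for every batch size. We also show that the learning dynamics can produce such collapse. On a circle, arbitrarily small smooth perturbations of uniform coverage converge to a stable distribution on about $n/k$ states. On high-dimensional tori, such perturbations converge to finitely many hyperplanes, even when the $k$ nearest distances are averaged.

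## 1 Introduction

An offline RL dataset is useful for many tasks only if it covers the state space well. A common way to obtain coverage is to maximize an entropy of the state occupancy measure. Hazan et al. (2019) prove convergence when the reward approximates the gradient of a concave objective, and Zhang et al. (2021) give downstream guarantees for Rényi entropy maximizers. In continuous spaces the gradient is often replaced by a function of a $k$-nearest neighbor ($k$-NN) distance (Liu & Abbeel, 2021). Suttle et al. (2025) do this for the behavioral entropy of Suresh et al. (2024). They obtain a family of rewards whose parameter $\alpha$ is meant to control coverage, and they justify it by the accuracy of the underlying entropy estimator.

Accuracy at a fixed density says little about a distribution that adapts to the estimator. We therefore ask how much of the state space a stable distribution can cover, as a function of $\alpha$ and $k$. For $k=12$, the value used by Suttle et al., the answer is a set of dimension below $1/11$. The mechanism is easy to see on a circle. Suppose that the density has a ripple whose period is slightly less than the diameter of a $k$-NN ball. A ball centered on a crest contains one crest, while a ball centered on a trough contains two. The crests look sparser, earn more reward, and grow.

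The closest earlier results concern pairwise interactions with a fixed kernel. In competition models, uniform populations form clusters when the kernel is not positive definite (Pigolotti et al., 2007). Balagué et al. (2013) relate the dimension of energy minimizers to the strength of repulsion. Carrillo et al. (2017) prove that minimizers are discrete for $C^2$ kernels behaving like $-|x|^\gamma$, $\gamma>2$, at the origin. We borrow their idea of deriving a triangle inequality from the second variation and testing it on nearly collinear points. These results do not apply to $k$-NN rewards, which need not be gradients and whose linearized kernels depend on the unknown measure and need not be differentiable. Viteri et al. (2026) exhibit a different failure, in which exact entropy maximizers are uninformative. We know of no earlier stability analysis of $k$-NN rewards.

This paper makes three contributions.

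- **A dimension bound for stable datasets.** We bound the dimension of the support in terms of $\alpha$ and $k$ alone (Theorem 1).
- **Instability of uniform coverage.** For $k\ge2$, no choice of $\alpha$ or batch size makes the uniform distribution on a torus stable under natural policy gradient (Corollary 1).
- **Collapse from nearly uniform data.** We follow the nonlinear dynamics to a singular limit, on the circle and in high dimension (Theorems 2 and 3).

## 2 Stability of Behavioral Entropy Rewards

**The Reward.** Let $\mathcal S$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/\ell\mathbb Z)^d$. On the torus we cap geodesic distances at $\ell/2$, which changes nothing when $d=1$. Write $|x-y|$ for the distance, $D$ for the diameter, and $B(x,t)$ for the closed ball.

Differential BE is $-\int w(f)\log w(f)$, where $w(u)=e^{-\beta(-\log u)^\alpha}$ and $\alpha,\beta>0$. To maximize it, Suttle et al. reward a state at $k$-NN distance $t$ with

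$$\rho(t)=t\,e^{-\beta(\log(t+c))^\alpha}(\log(t+c))^\alpha. \tag{1}$$

We take $c=1$, as in Liu & Abbeel (2021), and call (1) the **BE reward**. As $t\to0$, it satisfies

$$\rho'(t)\sim(1+\alpha)t^\alpha,\qquad \rho''(t)\sim\alpha(1+\alpha)t^{\alpha-1}. \tag{2}$$

**Definition 1.** A function $\rho\in C^1[0,\infty)$ with $\rho(0)=0$ has **exponent** $a\ge0$ if $\rho'(t)/t^a$ has a positive finite limit at $0$ and $e^{Lt}\rho'(t)$ is nondecreasing near $0$ for some $L\ge0$.

The BE reward has exponent $\alpha$. The Shannon reward $\log(1+t)$ has exponent $0$, as does (1) with $c>1$.

Draw $n\ge k$ independent states from a probability measure $\mu$, and let $R_1(x)\le\dots\le R_n(x)$ be their distances to $x$. The mean reward is

$$r_\mu(x)=\mathbb E\,\rho(R_k(x))=\int_0^D\rho'(t)\,Q(\mu(B(x,t)))\,dt, \tag{3}$$

where $Q(u)=P(\mathrm{Bin}(n,u)<k)$. We write $b(u)=-Q'(u)=k\binom nk u^{k-1}(1-u)^{n-k}$ and $\langle r,\sigma\rangle=\int r\,d\sigma$.

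**Stable Datasets.** Let $\mathcal K$ be the convex set of occupancy measures achievable by mixtures of policies in a Markov decision process (MDP) on $\mathcal S$. We use the neutral stability of Maynard Smith (1982): mixing in a little data from another policy should not leave that policy ahead.

**Definition 2.** A measure $\mu\in\mathcal K$ is **stable** if every $\nu\in\mathcal K\setminus\{\mu\}$ satisfies
$$\langle r_{(1-\varepsilon)\mu+\varepsilon\nu},\,\nu-\mu\rangle\le0\quad\text{for all sufficiently small }\varepsilon>0 .$$
It is **strictly stable** if the inequality is strict. It is **adjustable** if the bounded functions $h$ with $(1\pm\varepsilon h)\mu\in\mathcal K$ for some $\varepsilon>0$ are dense among the mean-zero functions in $L^1(\mu)$.

Some condition of the last kind is needed, since an agent with no control makes its only occupancy measure stable. In the **free MDP**, where the action is the next state, every measure is adjustable. If the agent can only take arbitrary short steps on the torus, Metropolis policies realize every positive continuous density, so all such densities are adjustable.

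**Learning Dynamics.** We study two dynamics in the free MDP on $\mathbb T^d$, whose uniform measure we denote by $U$. The first is the natural policy gradient flow for the softmax policy $\mu_\phi\propto e^\phi U$, with rewards recomputed from the current policy:

$$\dot\phi=r_{\mu_\phi}-\langle r_{\mu_\phi},U\rangle . \tag{4}$$

The second models a replay buffer to which the data of an optimal policy are appended:

$$\mu_{j+1}=(1-\eta_j)\mu_j+\eta_j\nu_j,\qquad \nu_j\text{ uniform on }\arg\max r_{\mu_j}, \tag{5}$$

where $0<\eta_j\le1$ and $\sum_j\eta_j=\infty$. This is the scheme of Hazan et al. (2019) with (3) in place of the gradient.

## 3 The Dimension of Stable Datasets

Our main result is the following.

**Theorem 1.** *Let $\rho$ have exponent $a$, let $n\ge k\ge1$, and let $\mu$ be stable and adjustable.*

1. *If $a>1$, then $\operatorname{supp}\mu$ is finite.*
2. *If $a\le1$ and $k\ge2$, then*
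$$\dim_H\operatorname{supp}\mu\le\frac{1-a}{k-1},$$
*and the support is countable when $a=1$.*

For the BE reward with $k\ge2$, the support is therefore a totally disconnected null set. Since $n$ and $k$ are arbitrary, this remains true along the sequences $k_n\to\infty$ for which $k$-NN density estimation is consistent.

The bound is attained for $a=0$ and $k=2$: with $\rho(t)=t$ and $n=4$, the uniform measure on the circle is strictly stable (Appendix A.2). Whenever the theorem excludes $U$, the instability is also dynamical.

**Corollary 1.** *Let $\rho$ have exponent $a$, and suppose that $d(k-1)+a>1$. For every $n\ge k$, the linearization of (4) at $\phi=0$ has a positive eigenvalue, and $\phi=0$ is Lyapunov unstable in the supremum norm.*

For the BE reward, the hypothesis says that $k\ge2$ or $\alpha>1$. The case $\alpha=\beta=1$ shows that the fault lies with the reward: the objective is then Shannon entropy, and $U$ is its unique maximizer. All proofs are in the appendix.

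## 4 Collapse in the Reinforcement Learning Context

We now determine where the instability leads. For $0\le s\le1/2$, let $\chi_{N,s}$ be uniform on the points of $\mathbb T^d$ whose first coordinate is within $s\ell/N$ of $(\ell/N)\mathbb Z$. Thus $\chi_{N,1/2}=U$, while $\chi_N:=\chi_{N,0}$ lives on $N$ parallel hyperplanes, which are points if $d=1$.

**Definition 3.** An **$N$-ripple** is a mixture of the measures $\chi_{N,s}$, $0\le s\le 1/2$, other than $U$.

By the layer-cake formula, ripples include every nonconstant continuous density $f(x_1)$ that is even, $\ell/N$-periodic, and nonincreasing on $[0,\ell/(2N)]$. An example is $(1+\varepsilon\cos(2\pi Nx_1/\ell))U$ for any $0<\varepsilon\le1$.

**Collapse to Finitely Many States.** For $k=12$, the next theorem covers all five values of $\alpha$ in the main offline RL figure of Suttle et al.

**Theorem 2.** *Consider the BE reward in the free MDP on the circle, with $k\ge12$ and $\alpha\le k/8$. Let $N=\lfloor 10n/(9(k-1))\rfloor$. For all sufficiently large $n$:*

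1. *every $N$-ripple $\mu$ has $\arg\max r_\mu=\operatorname{supp}\chi_N$;*
2. *the buffer (5), started from any $N$-ripple, converges to $\chi_N$ in total variation;*
3. *$\chi_N$ is strictly stable.*

However long the agent runs, all its new data fall on the same $N$ states.

**Collapse in High Dimension.** Implementations often average the $k$ nearest distances. In the next theorem we therefore allow $r_\mu=\mathbb E\rho(\bar R)$, where $\bar R=\sum_{j\le k}\omega_jR_j$ for a fixed probability vector $\omega$.

**Theorem 3.** *Fix $k\ge1$, $\omega$, $\ell$, and a reward $\rho$ with any exponent $a\ge0$. For all $d\ge d_0$ and $n\ge n_0(d)$ there is an $N$ with the following property. If $\phi_0$ is continuous and $\mu_{\phi_0}$ is an $N$-ripple, then along (4) the policy converges weakly to $\chi_N$. The buffer (5) also converges to $\chi_N$ from every $N$-ripple.*

**A Stable Alternative.** Finite batches do not force instability, as a standard double-smoothing device from mean field games shows. On $\mathbb T^d$, draw $y$ uniformly from $B(x,h)$ and pay a nonincreasing function of the number of batch points in $B_y=B(y,h)$. Given $y$, the mean payment is $q(\mu(B_y))$ for a nonincreasing $q$. Fubini's theorem gives
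$$\langle r_\mu-r_\nu,\mu-\nu\rangle=\frac1{U(B_0)}\int[q(\mu(B_y))-q(\nu(B_y))]\,[\mu(B_y)-\nu(B_y)]\,U(dy)\le0 .$$
Since $r_U$ is constant, $U$ is stable for this reward at every batch size.

## 5 Conclusion

We showed that $\alpha$ and $k$ limit the dimension of any adjustable dataset that the BE reward holds stable, and that learning can turn nearly uniform data into singular data. The collapse we exhibit occurs at or below the scale of the $k$-NN radius. It is compatible with good coarse coverage and with the experiments of Suttle et al.

Our analysis assumes fixed features and expected rewards, and we report no experiments. Only Theorem 3 covers averaged distances. Theorems 2 and 3 use symmetric initial conditions and give no explicit thresholds for $n$ or $d$, and the drift in Theorem 3 is exponentially small in $d$. We do not know whether stable measures always exist, or whether the bound of Theorem 1 is attained when it lies strictly between $0$ and $1$.

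## A Appendix

Positive constants $C$ and $c_0$ may change from line to line. The symbol $\propto$ hides a positive factor.

### A.1 Proof of Theorem 1

For a probability measure $\mu$, define
$$F_x(s)=\int_0^s\rho'(t)\,b(\mu(B(x,t)))\,dt,\qquad \Psi(x,y)=F_x(|x-y|)+F_y(|x-y|).$$
The function $\Psi$ is continuous by dominated convergence, because only countably many spheres about a given point carry mass.

Let $\sigma$ be a signed measure of total mass zero. Expanding the polynomial $Q$ in (3), the first-order change in $r_\mu(x)$ is
$$-\int_0^D\rho'(t)\,b(\mu(B(x,t)))\,\sigma(B(x,t))\,dt=\int F_x(|x-y|)\,\sigma(dy). \tag{6}$$
Consequently
$$\langle r_{\mu+\varepsilon\sigma},\sigma\rangle=\langle r_\mu,\sigma\rangle+\frac\varepsilon2\iint\Psi\,d\sigma\,d\sigma+O(\varepsilon^2). \tag{7}$$

The first lemma adapts an argument of Carrillo et al. (2017).

**Lemma 1.** *If $\mu$ is stable and adjustable, then on $\operatorname{supp}\mu$ the function $\Psi$ is nonnegative and $\sqrt\Psi$ satisfies the triangle inequality.*

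*Proof.* If $\mu\pm\sigma\in\mathcal K$, adding (7) for $\sigma$ and $-\sigma$ gives $\iint\Psi\,d\sigma\,d\sigma\le0$. By adjustability, this extends to all mean-zero $\sigma=h\mu$ with $h\in L^1(\mu)$. Approximating point masses by normalized restrictions of $\mu$ to small balls, it extends to finitely supported $\sigma$ of mass zero on $\operatorname{supp}\mu$. On these, $\|\sigma\|^2=-\frac12\iint\Psi\,d\sigma\,d\sigma$ defines a seminorm, and $\|\delta_x-\delta_y\|^2=\Psi(x,y)$. ∎

**Lemma 2.** *Suppose that the conclusion of Lemma 1 holds, and let $x$ be an accumulation point of $\operatorname{supp}\mu$. Assume either that $k\ge2$ and $\mu(\{x\})=0$, or that $a>0$. Then there are $c_0>0$ and support points $y_j\to x$, $y_j\ne x$, with $\Psi(x,y_j)\ge c_0|x-y_j|^2$.*

*Proof.* Write $m(t)=\mu(B(x,t))$, with $m(t)=0$ for $t<0$. In each case below we choose support points $y_j\to x$ and pass to a subsequence on which the directions $e_j=(y_j-x)/|y_j-x|$ converge to some $e$.

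Fix a large $i$, and put $y=y_i$, $s=|x-y|$ and $\theta=e\cdot e_i$. Put $z=y_j$ and $h=|x-z|$, and let $j\to\infty$. Then $|z-y|=s-\theta h+o(h)$. It suffices to show that
$$\Delta_i:=\limsup_{j\to\infty}\frac{\Psi(z,y)-\Psi(x,y)}h<0$$
for one $i$. Indeed, since $\Psi$ is bounded, this gives $\sqrt{\Psi(x,z)}\ge\sqrt{\Psi(x,y)}-\sqrt{\Psi(z,y)}\ge c_0h$ for large $j$. Note that $s\to0$ and $\theta\to1$ as $i\to\infty$.

*Case 1: $k\ge2$ and $m(0)=0$.* We choose the points with the cone covering of Stone (1977). Cover $\mathbb R^d$ by $\gamma<\infty$ closed cones with apex $x$ and angular diameter at most $\pi/4$. For each small $\varepsilon$, some cone $\Gamma$ has $\mu(\Gamma\cap B(x,\varepsilon))\ge m(\varepsilon)/\gamma>0$.

Let $y$ be a point of $\operatorname{supp}\mu\cap\Gamma\cap B(x,\varepsilon)$ farthest from $x$. Then $s=|x-y|>0$, and by the law of cosines every point of this set other than $x$ lies in the open ball $B^\circ(y,s)$. Hence $\mu(B^\circ(y,s))\ge m(s)/\gamma$. Letting $\varepsilon\to0$ gives the sequence $(y_j)$.

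For large $i$, the function $b$ is increasing on $[0,m(2s)]$. Therefore
$$b(\mu(B^\circ(y,s)))\ge b(m(s)/\gamma)\ge\gamma^{1-k}b(m(s))>0 .$$
The left derivative of $F_y$ at $s$ is $\rho'(s)b(\mu(B^\circ(y,s)))$, so
$$F_y(|z-y|)-F_y(s)\le-\theta\gamma^{1-k}\rho'(s)\,b(m(s))\,h+o(h).$$
For the other half of $\Psi$, use $B(z,t)\subset B(x,t+h)$ and $\rho'(t)\le e^{Lh}\rho'(t+h)$. These give
$$F_z(|z-y|)\le e^{Lh}F_x(|z-y|+h).$$
Here $s\le|z-y|+h=s+(1-\theta)h+o(h)$. The right derivative of $F_x$ at $s$ is $\rho'(s)b(m(s))$, and $F_x(s)\le se^{Ls}\rho'(s)b(m(s))$. Altogether,
$$\Delta_i\le\rho'(s)\,b(m(s))\,\big[1-\theta+Lse^{Ls}-\theta\gamma^{1-k}\big],$$
which is negative for large $i$.

*Case 2: $a>0$, and $k=1$ or $m(0)>0$.* Since $m(0)<1$, we have $b(m(0))>0$. Take any support points $y_j\to x$ with $y_j\neq x$. Both $\mu(B(z,t))$ and $m(t)$ lie between $m(t-h)$ and $m(t+h)$, and $b$ is Lipschitz. Thus, for $s'\le s$,
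$$|F_z(s')-F_x(s')|\le C\int_0^st^a[m(t+h)-m(t-h)]\,dt\le 2Ch\int_{B(x,s+h)}(|v-x|+h)^a\,\mu(dv).$$
Because $a>0$, the last integral has limit at most $s^a(m(s)-m(0))$. Also $F_y(|z-y|)\le F_y(s)$. Hence
$$\Delta_i\le-\theta\rho'(s)\,b(m(s-))+2Cs^a(m(s)-m(0)),$$
with $C$ independent of $i$. This is negative for large $i$. ∎

*Proof of Theorem 1.* Since $b(u)\le Cu^{k-1}$, points at a small distance $h$ satisfy
$$\Psi(x,y)\le Ch^{1+a}\mu(B(x,2h))^{k-1}.$$
At each point to which Lemma 2 applies, we obtain
$$\limsup_{h\to0}\ h^{a-1}\mu(B(x,h))^{k-1}>0. \tag{8}$$

If $a>1$, then (8) is impossible. The compact support has no accumulation point and is finite.

Now let $a\le1$ and $k\ge2$. Then (8) holds at every support point: it is immediate at atoms, and every other support point is an accumulation point. For $a=1$, it says that every support point is an atom.

For $a<1$, put $\delta=(1-a)/(k-1)$. For each $\lambda>0$, the set where $\limsup_{h\to0}h^{-\delta}\mu(B(x,h))\ge\lambda$ has $\delta$-dimensional Hausdorff measure at most $C/\lambda$ (Mattila, 1995, Theorem 6.9). By (8), the support is a countable union of such sets. ∎

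### A.2 Proof of Corollary 1 and the extremal example

For $\mu=U$, the function $F_x=F$ does not depend on $x$, and $r_U$ is constant. By (6), on mean-zero continuous functions, (4) reads $\dot\phi=A\phi+O(\|\phi\|_\infty^2)$, where $A$ is convolution with $F(|\cdot|)$. Each Fourier coefficient of $F(|\cdot|)$ at a nonzero frequency is a real eigenvalue of $A$.

Suppose that none is positive. Then $\iint\Psi\,d\sigma\,d\sigma\le0$ whenever $\sigma$ has a mean-zero $L^2$ density, so the conclusion of Lemma 1 holds for $U$. The proof of Theorem 1 uses stability only through that conclusion. It would show that $\mathbb T^d$ is finite or has dimension at most $(1-a)/(k-1)<d$, a contradiction.

Finally, in a Banach space, the origin is Lyapunov unstable for $\dot\phi=A\phi+O(\|\phi\|^2)$ if $A$ is bounded and has a spectral point with positive real part (Daleckii & Krein, 1974, Ch. VII, §2). ∎

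For the example in Section 3, take $d=1$, $k=2$, $n=4$ and $\rho(t)=t$. After integration by parts, the Fourier coefficient at frequency $q\ge1$ is a negative multiple of
$$\int_0^1u(1-u)^2\sin(\pi qu)\,du=\frac{4+2(-1)^q}{(\pi q)^3}>0 .$$
By (7), $U$ is strictly stable.

### A.3 Proof of Theorem 2

Put $K=k-1$, so that $K\ge11$ and $\alpha\le3K/22$. Rescale the circle to have length $N$ and total mass $N$. Up to positive factors, $\rho'$ and $b$ become
$$g_n(t)=\frac{\rho'(\ell t/N)}{(1+\alpha)(\ell/N)^\alpha},\qquad \psi_n(m)=m^K(1-m/N)_+^{n-k}.$$
These converge to $g(t)=t^\alpha$ and $\psi(m)=(me^{-0.9m})^K$. The function $\psi$ is log-concave with mode $10/9$. On $[0,\frac12]\times[0,1]$, define
$$W_n(t,m)=\sum_{j\ge0}\big[g_n(j+t)\psi_n(2j+m)-g_n(j+1-t)\psi_n(2j+2-m)\big],$$
and define $W$ in the same way from $g$ and $\psi$.

**Lemma 3.** *For all large $n$, we have $\int_{m_1}^{m_2}W_n(t,m)\,dm<0$ whenever $0<t<\frac12$, $0\le m_1<m_2\le1$ and $t\le m_2$.*

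*Proof.* We use three numerical bounds. In each the base is less than one, so it suffices to check $K=11$:
$$\begin{aligned}
3^\alpha\psi(5/2)/\psi(3/2)&\le(3^{3/22}\cdot\tfrac53\,e^{-0.9})^K<0.075,\\
3^\alpha\psi(2)/\psi(3/2)&\le(3^{3/22}\cdot\tfrac43\,e^{-0.45})^K<7/8,\\
\psi(1/2)/\psi(3/2)&=(e^{0.9}/3)^K<0.12 .
\end{aligned}\tag{9}$$
Splitting the integral at $1/2$, we may assume that $m_1\ge\frac12$ or $m_2\le\frac12$.

*Step 1: $m\ge\frac12$.* Put $v=1-m$ and $\zeta=1-e^{-0.2Kv}$. Then
$$2^\alpha W(\tfrac12,m)=\sum_{i\ge1\text{ odd}}i^\alpha[\psi(i-v)-\psi(i+v)].$$
For $i=1$, we have $\psi(1-v)\le(1-\zeta)\psi(1+v)$ and $\psi(1+v)\ge\psi(3/2)$. For $i\ge3$, we have
$$\psi(i+v)/\psi(i-v)\ge e^{-1.8Kv}=(1-\zeta)^9\ge1-9\zeta,\qquad \psi(i-v)\le\psi(i-\tfrac12).$$
Consecutive terms $i^\alpha\psi(i-\frac12)$, for odd $i\ge3$, have ratio at most $(3e^{-1.8})^K<2^{-K}$. By (9), they sum to less than $0.08\,\psi(3/2)$. Thus $2^\alpha W(\frac12,m)\le-0.28\,\zeta\,\psi(3/2)$.

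Since $g$ is increasing, $W(t,m)\le W(\frac12,m)-[g(1-t)-g(\frac12)]\psi(2-m)$. Hence
$$W(t,m)\le-c_0\big[(\tfrac12-t)+(1-m)\big]\qquad\text{for }m\ge\tfrac12. \tag{10}$$

*Step 2: $m_2\le\frac12$.* Put $I_j^\pm=g(j\pm t)\int_{m_1}^{m_2}\psi(2j\pm m)\,dm$, so that
$$\int_{m_1}^{m_2}W\,dm=I_0^++\sum_{j\ge1}(I_j^+-I_j^-).$$
For $j\ge1$,
$$\frac{g(j+t)}{g(j-t)}\le\Big(\frac{1+t}{1-t}\Big)^\alpha\le3^{2\alpha t}\le3^{2\alpha m_2}.$$
The arguments of $\psi$ in $I_j^+$ are those in $I_j^-$ translated by $m_1+m_2$. For $z\ge2-m_2$, log-concavity gives
$$\frac{\psi(z+m_1+m_2)}{\psi(z)}\le\frac{\psi(2)}{\psi(2-m_2)}\le\Big(\frac{\psi(2)}{\psi(3/2)}\Big)^{2m_2}.$$
By (9), $I_j^+/I_j^-\le(7/8)^{2m_2}\le1-m_2/4$.

Next, $\psi(m)/(m\,\psi(2-m))$ increases on $(0,\frac12]$, since its logarithmic derivative is at least $0.7K-2$. With (9) and $g(t)\le g(1-t)$, this gives $I_0^+\le0.24\,m_2I_1^-$. Therefore
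$$\int_{m_1}^{m_2}W\,dm\le-0.01\,m_2I_1^-\le-c_0\,m_2(m_2-m_1). \tag{11}$$

*Step 3: finite $n$.* By (2), $g_n\to g$ uniformly on $[0,1]$ and in $C^1$ on compact subsets of $(0,\infty)$, and $|g_n|+|g_n'|\le C(1+t)^\alpha$ on $[\frac14,N]$. Also $\psi_n\to\psi$ in $C^1$ on compact sets, with $|\psi_n|+|\psi_n'|\le Ce^{-m}$.

By dominated convergence, $W_n\to W$ uniformly, and in $C^1$ on $\{t\ge\frac14\}$. Both functions vanish at $(\frac12,1)$, so
$$|W_n-W|\le o(1)\big[(\tfrac12-t)+(1-m)\big].$$
With the single product $g_n(t)\psi_n(m)$ removed, the series converges in $C^1$ on the whole rectangle and vanishes at $(0,0)$. That product differs from its limit by $o(1)m$. Hence also $|W_n-W|\le o(1)(t+m)$. It follows that (10) and the final bound in (11) hold for $W_n$, with $c_0/2$ in place of $c_0$. ∎

*Proof of Theorem 2.* Lift a ripple to a periodic measure on $\mathbb R$, and let $M_x(t)$ be the mass of $[x-t,x+t]$. For almost every $t\in(0,\frac12)$, periodicity gives
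$$M_x(j+t)=2j+M_x(t),\qquad M_x(j+1-t)=2j+2-M_x(t).$$
Extend $Q$ by zero beyond $1$ and split (3) at the multiples of $\frac12$. This yields
$$r_\mu(x)-r_\mu(0)\propto\int_0^{1/2}\int_{M_x(t)}^{M_0(t)}W_n(t,m)\,dm\,dt. \tag{12}$$

For $\chi_{N,s}$ and $0<t<\frac12$, we have $M_x(t)\le M_0(t)=\min(1,t/s)$, and so $M_0(t)\ge2t$. If $s<\frac12$ and $x\notin\mathbb Z$, then $M_x(t)<M_0(t)$ for $t$ near $s$. Thus every ripple satisfies $M_x\le M_0$ and $M_0(t)\ge2t$, with $M_x<M_0$ on a set of positive measure when $x\notin\mathbb Z$. Lemma 3 shows that (12) is negative for such $x$. This proves part 1.

A mixture of a ripple with $\chi_N$ is again a ripple. By induction, $\nu_j=\chi_N$ for all $j$ in (5), which proves part 2.

For part 3, let $\sigma=\nu-\chi_N\ne0$. If $\nu$ has mass off the lattice, the first term of (7) is negative by part 1. Otherwise that term vanishes, and
$$\iint\Psi\,d\sigma\,d\sigma\propto-\sum_{i\ge0}A_i\sum_{|x-y|\le i}\sigma_x\sigma_y,\qquad A_i=\psi_n(2i+1)\int_i^{i+1}g_n .$$
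The inner sum equals $\sum_x\sigma_x^2$ for $i=0$, and is at most $(2i+1)\sum_x\sigma_x^2$ in absolute value in general. By dominated convergence,
$$\lim_{n\to\infty}\sum_{i\ge1}(2i+1)\frac{|A_i|}{A_0}\le\sum_{i\ge1}(2i+1)(i+1)^{1+\alpha}\frac{\psi(2i+1)}{\psi(1)}\le\sum_{i\ge1}(6\cdot2^{\alpha-K})^i<1 .$$
Here we used $2i+1\le3^i$, $i+1\le2^i$ and $3e^{-1.8}<\frac12$. The quadratic term in (7) is therefore negative for large $n$. ∎

### A.4 Proof of Theorem 3

Put $p=d/2$, and let $V=\pi^p/\Gamma(p+1)$ be the volume of the unit ball. We recall three facts about Bessel functions.

- The indicator of a ball of radius $t$ has Fourier transform $(t/|\xi|)^pJ_p(2\pi t|\xi|)$.
- For $z\ge0$ and $p>0$, $|J_p(z)|\le p^{-1/3}$ (Landau, 2000).
- As $p\to\infty$, $p^{1/3}J_p(p+y(p/2)^{1/3})\to2^{1/3}\mathrm{Ai}(-y)$ locally uniformly in $y$ (DLMF, §§10.19–10.20). We have $\mathrm{Ai}(-3)<0$.

Define $2\pi t_*=p+3(p/2)^{1/3}$, $N=\lfloor(nVt_*^d)^{1/d}\rfloor$ and $\Lambda=n/N^d$. Choose $n_0(d)\ge d$ so that $N\ge dt_*$ and $|\Lambda Vt_*^d-1|\le1/d$ for $n\ge n_0(d)$.

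Rescale the torus to side $N$ and mean density $1$, and write $x$ for the first coordinate. Let $\hat\mu_q$ be the mean of $\cos2\pi qx$ under $\mu$. For $\chi_{N,s}$ it equals $\sin(2\pi qs)/(2\pi qs)$. Since $|\sin q\theta|\le q\sin\theta$ on $[0,\pi]$, every ripple has $\hat\mu_1>0$ and $|\hat\mu_q|\le\hat\mu_1$ for $q\ge1$.

**Lemma 4.** *For large $d$ and $n\ge n_0(d)$, there is $\kappa>0$ such that every $N$-ripple satisfies $r_\mu'(x)\le-\kappa\hat\mu_1\sin2\pi x$ on $(0,\frac12)$.*

*Proof.* All limits are as $d\to\infty$, uniformly in $n\ge n_0(d)$, $\mu$ and $x$.

*Ball masses.* The periodic lift of $\mu$ gives a ball of radius $t$ the mass
$$M(x,t)=Vt^d+2\sum_{q\ge1}\hat\mu_q(t/q)^pJ_p(2\pi qt)\cos2\pi qx .$$
Differentiating termwise and using $(z^pJ_p)'=z^pJ_{p-1}$, we get
$$\partial_xM=-4\pi\hat\mu_1\sin(2\pi x)\,t^p[J_p(2\pi t)+e(x,t)],\qquad \partial_tM=dVt^{d-1}+O(t^p),$$
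where $|e|\le\sum_{q\ge2}q^{2-p}=O(2^{-p})$.

Put $t_1=0.9t_*$. Then $Vt_1^p\ge(0.45p)^p/\Gamma(p+1)$, which grows exponentially by Stirling's formula. Hence
$$M\sim Vt^d,\qquad \partial_tM\sim dVt^{d-1}\qquad\text{uniformly for }t\ge t_1. \tag{13}$$

*The derivative of the reward.* Let $Z_1<\dots<Z_k$ be the smallest of $n$ independent uniform variables on $[0,n]$. Each $Z_j$ has density at most $1$, has moments bounded uniformly in $n$, and converges in law to a $\mathrm{Gamma}(j)$ variable. Also $\mathbb E[Z_k\mid Z_j]\le Z_j+k$. We may realize the $R_j(x)$ jointly as the solutions of $\Lambda M(x,t)=Z_j$, capped at $N/2$.

Up to a constant, $M(x,t)$ is the integral of $(t^2-(y-x)^2)_+^{(d-1)/2}$ against the lifted first marginal of $\mu$. So $\partial_tM>0$ wherever $M>0$, and $|\partial_xM|\le\partial_tM$. Thus $R_j$ is $1$-Lipschitz in $x$, with derivative $-\partial_xM/\partial_tM$ below the cap. Differentiating under the expectation gives
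$$r_\mu'(x)=\kappa_1\hat\mu_1\sin(2\pi x)\sum_j\omega_j\,\mathbb E[G\,Y_jH_j].$$
Here $\kappa_1>0$ does not depend on $\mu$ or $x$, and
$$G=\frac{\rho'(\ell\bar R/N)}{\rho'(\ell t_*/N)},\qquad Y_j=\mathbf 1_{\{R_j<N/2\}}\frac{dVt_*^{p-1}R_j^p}{\partial_tM(x,R_j)},\qquad H_j=p^{1/3}[J_p(2\pi R_j)+e(x,R_j)].$$

*The limit.* Fix $A>1$. On the event $1/A\le Z_1\le Z_k\le A$, (13) gives $(R_j/t_*)^d\sim Z_j$, and hence $R_j=t_*+O(1)$. Uniformly on this event,
$$G\to1,\qquad Y_j-Z_j^{-1/2}\to0,\qquad H_j\to2^{1/3}\mathrm{Ai}(-3).$$

It remains to control the tails. We always have $|H_j|\le C$ and, by (13), $|G|\le C(R_k/t_*)^a\le C(1+Z_k)$.

On $\{R_j\ge t_1\}$, (13) gives $Y_j\le2(1+Z_1^{-1/2})$. The product $(1+Z_k)(1+Z_1^{-1/2})$ is bounded in $L^{3/2}$ by Hölder's inequality, so it is uniformly integrable.

On $\{R_j<t_1\}$, we have $Z_j\le1$, and $R_j$ has density at most $\Lambda\,\partial_tM$. Therefore
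$$\mathbb E[(1+Z_k)Y_j;\,R_j<t_1]\le(k+2)\,\Lambda\, dVt_*^{p-1}\int_0^{t_1}t^p\,dt=O(0.9^p).$$
Letting $A\to\infty$, we conclude that
$$\mathbb E[GY_jH_j]\to2^{1/3}\mathrm{Ai}(-3)\,\frac{\Gamma(j-\frac12)}{\Gamma(j)}<0 .\qquad∎$$

*Proof of Theorem 3.* By Lemma 4 and symmetry, every ripple has $\arg\max r_\mu=\operatorname{supp}\chi_N$. The claim about (5) follows as in Theorem 2.

For (4), let $\mathcal C$ be the closed convex cone of continuous functions of $x$ that are even, $1$-periodic, and nonincreasing on $[0,\frac12]$. The vector field in (4) is globally Lipschitz in the supremum norm, because $\phi\mapsto\mu_\phi$ and $\mu\mapsto r_\mu$ are Lipschitz when measures carry the total variation norm. By Lemma 4, it maps $\mathcal C$ into $\mathcal C$. All Picard iterates from $\phi_0\in\mathcal C$ lie in $\mathcal C$, and so does the solution $\phi_\tau$.

Along the flow,
$$\frac{d\hat\mu_1}{d\tau}=\operatorname{Cov}_{\mu}(\cos2\pi x,\,r_\mu)\ge0,$$
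since both functions decrease with the distance from $x$ to $\mathbb Z$. Thus $\hat\mu_1$ stays above its positive initial value. Integrating Lemma 4 in time gives $\phi_\tau-c_0\tau\cos2\pi x\in\mathcal C$. For $0<\varepsilon<\frac12$, comparing the density at distance at least $\varepsilon$ from $\mathbb Z$ with the density at distance at most $\varepsilon/2$ yields
$$\mu_{\phi_\tau}\{\operatorname{dist}(x,\mathbb Z)\ge\varepsilon\}\le\varepsilon^{-1}\exp\big(-c_0\tau(\cos\pi\varepsilon-\cos2\pi\varepsilon)\big)\to0 .$$
The measures $\mu_{\phi_\tau}$ are $1$-periodic in $x$ and uniform in the other coordinates, so they converge weakly to $\chi_N$. ∎
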